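\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathsf W}
\newcommand{\ball}{\mathcal B}
\newcommand{\rmd}{\mathrm d}
\newcommand{\osc}{\operatorname{osc}_{\K}(f)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bt}{\boldsymbol\vartheta}
\newcommand{\bv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A Short Proof of the Error Bound for the\\ Randomized Midpoint Method under Constraints}
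\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yu, Zhang and Yu on the kinetic randomized midpoint method for log-concave sampling on a convex body. The substance of that theorem is a Wasserstein bound between the target and a penalized surrogate with parameter $\lambda$. We write the surrogate as a mixture of restrictions of one measure to slightly enlarged sets, and couple each restriction to the target by Strassen's theorem. Strassen's condition is checked by one dilation and one use of log-concavity. No transport map, differential equation or boundary regularity is involved. The resulting bound has the optimal order $\lambda$ in every Wasserstein-$q$ distance, with an explicit constant that is polynomial in the parameters for convex potentials. A telescoping sum extends it to continuous nonconvex potentials.
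\end{abstract}

\section{Introduction}

Statistical models with restricted parameters lead to the task of drawing samples from a density
\[
\nu(x)\propto e^{-f(x)}\mathbf 1_{\K}(x),\qquad x\in\R^p,
\]
where $\K$ is compact and convex. Langevin algorithms need a smooth potential on the whole space. One therefore runs them on a surrogate \cite{BDMP,GHZ,YZY},
\[
\nu^\lambda(x)\propto e^{-U^\lambda(x)},\qquad U^\lambda:=f+\frac{d_{\K}}{2\lambda^2},
\]
in which the penalty $d_{\K}$ behaves like the squared distance to $\K$. The law $\nu_n$ of the $n$-th iterate then satisfies
\begin{equation}\label{eq:split}
\W_q(\nu_n,\nu)\le \W_q(\nu_n,\nu^\lambda)+\W_q(\nu^\lambda,\nu).
\end{equation}

The main result of Yu, Zhang and Yu \cite[Theorem 6]{YZY} bounds the left side for the randomized midpoint scheme of Shen and Lee \cite{SL}. The first term on the right concerns unconstrained sampling. They quote a bound for it from \cite{YKD}, and so do we. Their work lies in the second term, which is estimated in \cite[Proposition 1]{YZY} through a long analysis of a radial transport map. This paper replaces that analysis.
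\begin{itemize}
\setlength\itemsep{0em}
\item In Section~\ref{sec:bounds}, we show that $\W_q(\nu^\lambda,\nu)=\mathcal O(\lambda)$ for all $p$ and $q$. For convex $f$, the case needed for the main theorem, the proof consists of Lemma~\ref{lem:convex} and the three short steps of Appendix~\ref{app:prop}.
\item In Section~\ref{sec:alg}, we deduce the main theorem of \cite{YZY}, including its dependence on all parameters. The iteration complexity in $\W_2$ becomes $\widetilde{\mathcal O}(\varepsilon^{-8/3})$ in each fixed dimension.
\end{itemize}
No lemma of \cite{YZY} is used. Some of its statements need corrections as printed, and these are listed in Section~\ref{sec:compYZY}.

\subsection{Related Works}

Table~\ref{tab:1} lists bounds on the approximation error. The linear rate in $\W_1$ goes back to Brosse, Durmus, Moulines and Pereyra \cite{BDMP}. G\"urb\"uzbalaban, Hu and Zhu \cite{GHZ} obtained a slower rate in $\W_2$. Apart from \cite{YZY}, the closest work is that of Seo, Choi and Kim \cite{SCK}. They proved the linear rate in $\W_2$ for the Euclidean penalty when $f$ and $\partial\K$ are of class $C^2$, so in that setting the rate is theirs. Section~\ref{sec:comp} compares the three arguments.

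Our ingredients are classical. Slicing the Gaussian penalty into level sets, and enclosing these in dilates of $\K$, is done in \cite[Appendix A.3]{YZY} to estimate integrals over $\K^c$; see also \cite{BDMP}. Here the slicing is applied to the transport problem itself. Enlarging a set by taking a convex combination with a set of large measure is Bobkov's route to isoperimetric inequalities for log-concave measures \cite{Bob}. Turning such growth into a coupling, by the theorems of Hall or Strassen \cite{Str}, is standard in matching problems \cite{LS}. Couplings with uniformly small displacement are also known for close densities on a common domain \cite{GTS} and for log-Lipschitz perturbations of strongly log-concave measures \cite{KMP}.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\ball(r)$ for the closed ball of radius $r$ about the origin, and $|A|$ for the volume of $A$. The closed $\varepsilon$-neighborhood of $A$ is $A^\varepsilon:=A+\ball(\varepsilon)$. The distance $\W_q(\pi,\pi')$ is the infimum of $(\mathbb E\|X-Y\|^q)^{1/q}$ over pairs with $X\sim\pi$ and $Y\sim\pi'$. We put $\osc:=\max_{\K}f-\min_{\K}f$ and $\mu(\rmd x):=e^{-f(x)}\rmd x$. For a bounded Borel set $L\supset\K$, let $\nu_L:=\mu(\,\cdot\cap L)/\mu(L)$. Thus $\nu=\nu_{\K}$.

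\begin{table}[h]
\centering
\caption{Upper bounds on $\W_q(\nu^\lambda,\nu)$ as $\lambda\to0$, in the present parametrization. The bound of \cite{YZY} has an extra logarithm when $1/p+1/q=1$.}
\label{tab:1}
\vspace{0.2cm}
\begin{tabular}{l|cccc}
\toprule
Reference & Penalty & Main extra hypotheses & Metric & Rate\\
\midrule
\cite{BDMP} & Euclidean & $f$ convex & $\W_1$ & $\lambda$\\
\cite{GHZ} & Euclidean & none & $\W_2$ & $\lambda^{1/4}\log^{1/8}(1/\lambda)$\\
\cite{YZY} & general & none & all $\W_q$ & $\lambda^{\min(1,\,1/p+1/q)}$\\
\cite{SCK} & Euclidean & $f$ and $\partial\K$ are $C^2$ & $\W_1,\W_2$ & $\lambda$\\
Proposition~\ref{prop:main} & general & none & all $\W_q$ & $\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}

We state the assumptions, then the approximation bound, and then its consequence for the sampler. All proofs are in the appendices.

\subsection{Assumptions on the Target and the Penalty}

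\begin{assumption}\label{asm:K}
The set $\K$ is compact and convex, and $\ball(r)\subset\K\subset\ball(R)$ for some $0<r\le R$.
\end{assumption}

\begin{assumption}\label{asm:f}
The potential $f:\R^p\to\R$ is continuous, and $\inf_{\R^p}f>-\infty$.
\end{assumption}

\begin{assumption}\label{asm:d}
The penalty $d_{\K}$ is a Borel function that vanishes on $\K$ and satisfies $d_{\K}(x)\ge c_1\dist(x,\K)^2$ for all $x$, with $c_1>0$.
\end{assumption}

These follow from Assumptions 1--3 of \cite{YZY}, because $\|x-\mathtt P_{\K}(x)\|\ge\dist(x,\K)$ for any map $\mathtt P_{\K}$ into $\K$. In particular they cover the Euclidean, Bregman and gauge penalties considered there. Our bounds involve the quantities
\[
\sigma:=\frac{\lambda}{r\sqrt{c_1}},\qquad
\Delta:=f(0)-\min_{\K}f,\qquad
D:=p+\Delta,\qquad
\omega:=\max_{\K}f-\inf_{\R^p}f .
\]
Note that $0\le\Delta\le\osc\le\omega$.

\subsection{Wasserstein Bounds for the Approximation Error}\label{sec:bounds}

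\begin{proposition}\label{prop:main}
Let Assumptions~\ref{asm:K}--\ref{asm:d} hold, and let $q\ge1$ and $\lambda>0$.

\noindent\textbf{(a)} If $f$ is convex, then
\[
\W_q(\nu^\lambda,\nu)\le 12\,RD\sigma\,(\sqrt q+D\sigma).
\]
\textbf{(b)} For general $f$,
\[
\W_q(\nu^\lambda,\nu)\le 24\,e^{(2+1/q)\omega}Rp\sigma\,(\sqrt q+p\sigma).
\]
\end{proposition}

The order $\lambda$ cannot be improved, by the lower bounds in \cite[Proposition 2]{YZY} and \cite[Proposition 2.11]{SCK}. The proof rests on one inequality: for a suitable constant $\Lambda$,
\[
\nu(A^{\Lambda t})\ge\frac{\mu(A)}{\mu(A\cup\K)}\qquad\text{for all compact }A\subset(1+t)\K .
\]
Whenever $\K\subset L\subset(1+t)\K$, this gives Strassen's condition for moving $\nu_L$ onto $\nu$ with displacement at most $\Lambda t$. The surrogate is a mixture of such measures $\nu_L$, with $t$ of order $\sigma$.

To put the bound in the form used in \cite{YZY}, set
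\[
B(u):=\frac{e^{4u}}{\sqrt{c_1}}\left(\frac{\max(R,1)}{\min(r,1)}\right)^{2p+1}p,
\qquad b_\lambda:=12\,RD\sigma\,(\sqrt2+D\sigma).
\]
The constant of that paper is $C(p,q)=C_0\,B(\osc)^{1/p+1/q}$, with $C_0$ universal.

\begin{corollary}\label{cor:form}
Let Assumptions~\ref{asm:K}--\ref{asm:d} hold, let $q\ge1$, and put $\beta:=\min(1,1/p+1/q)$.

\noindent\textbf{(a)} If $f$ is convex, $q\le2$ and $\lambda\le\sqrt{c_1}\,r/p$, then
\[
\W_q(\nu^\lambda,\nu)\le b_\lambda\le 29\,\big(B(\osc)\,\lambda\big)^\beta .
\]
\textbf{(b)} If $p\ge2$ and $\lambda\le\sqrt{c_1}\,r/(p+q)$, then
\[
\W_q(\nu^\lambda,\nu)\le 101\,\big(B(\omega)\,\lambda\big)^\beta .
\]
For $p=1$, the same bound holds with an additional factor $\sqrt q$.
\end{corollary}

Part (a) supplies the constants in the main theorem of \cite{YZY}. Part (b) is \cite[Proposition 1]{YZY}, corrected as in Section~\ref{sec:compYZY}, without its logarithm and without its second restriction on $\lambda$.

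\subsection{Error Bound for the Kinetic Randomized Midpoint Method under Constraints}\label{sec:alg}

\begin{assumption}\label{asm:U}
The function $f$ is convex, and $U^\lambda$ is $m$-strongly convex with an $M^\lambda$-Lipschitz gradient, where $m>0$.
\end{assumption}

This is the setting in which \cite{YZY} analyzes its algorithms. It holds with $M^\lambda=M+M_0/\lambda^2$ if $m\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$ and $d_{\K}$ is convex with an $M_0$-Lipschitz gradient.

The algorithm, called CRKLMC in \cite{YZY}, has a friction parameter $\gamma>0$ and a step size $h>0$. Write $\psi(x)=(1-e^{-x})/x$. Each iteration uses fresh randomness.

\smallskip
\noindent\textbf{Step 1.} Draw $u$ uniformly from $[0,1]$ and an independent Brownian motion $\mathbf W$ in $\R^p$. With $\mathbf G_t=\int_0^te^{\gamma hs}\,\rmd\mathbf W_s$, put
\[
(\bxi',\bxi'',\bxi''')=\big(\mathbf W_u-e^{-\gamma hu}\mathbf G_u,\ \mathbf W_1-e^{-\gamma h}\mathbf G_1,\ \gamma e^{-\gamma h}\mathbf G_1\big).
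\]
\textbf{Step 2.} Update the position and the velocity by
\begin{align*}
\bt_{k+u}&=\bt_k+uh\,\psi(\gamma hu)\,\bv_k-uh\big(1-\psi(\gamma hu)\big)\nabla U^\lambda(\bt_k)+\sqrt{2h}\,\bxi',\\
\bt_{k+1}&=\bt_k+h\,\psi(\gamma h)\,\bv_k-\gamma h^2(1-u)\,\psi\big(\gamma h(1-u)\big)\nabla U^\lambda(\bt_{k+u})+\sqrt{2h}\,\bxi'',\\
\bv_{k+1}&=e^{-\gamma h}\bv_k-\gamma h\,e^{-\gamma h(1-u)}\nabla U^\lambda(\bt_{k+u})+\sqrt{2h}\,\bxi'''.
\end{align*}
Let $\nu_n$ be the law of $\bt_n$, let $\kappa:=M^\lambda/m$, and put
\[
\mathcal E_h:=0.2\,(\gamma h)^3\sqrt{\kappa p/m}+10\,(\gamma h)^{3/2}\sqrt{p/m}.
\]

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and let Assumptions~\ref{asm:K}--\ref{asm:U} hold. Suppose that $\gamma\ge5M^\lambda$ and $\gamma h\le0.1\kappa^{-1/6}$. Start the algorithm at the minimizer $\bt_0$ of $U^\lambda$, with $\bv_0\sim\mathcal N(0,\gamma\mathbf I_p)$. Then, for all $n\ge1$,
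\begin{align}
\W_2(\nu_n,\nu)&\le1.6\,e^{-mnh}\,\W_2(\nu_0,\nu)+\mathcal E_h+2.6\,b_\lambda,\label{eq:thm2}\\
\W_1(\nu_n,\nu)\le\W_2(\nu_n,\nu)&\le1.6\,e^{-mnh}\sqrt{p/m}+\mathcal E_h+b_\lambda.\label{eq:thm1}
\end{align}
If moreover $p\ge2$ and $\lambda\le\sqrt{c_1}\,r/p$, then, with $C_0=29$,
\begin{equation}\label{eq:thmC}
b_\lambda\le C(p,2)\,\lambda^{\frac1p+\frac12}
\qquad\text{and}\qquad
b_\lambda\le C_0\,B(\osc)\,\lambda .
\end{equation}
The last quantity is at most $C(p,1)\lambda$ whenever $B(\osc)\ge1$.
\end{theorem}

Inserting \eqref{eq:thmC} into \eqref{eq:thm2} and \eqref{eq:thm1} gives \cite[Theorem 6]{YZY}. Keeping $b_\lambda$ gives a better complexity.

\begin{corollary}\label{cor:complexity}
In Theorem~\ref{thm:main}, let $M^\lambda=M+M_0/\lambda^2$ with $M_0>0$, and let $\gamma=5M^\lambda$. Take $\lambda=\varepsilon$, $h=\varepsilon^{8/3}$ and $n=\lceil m^{-1}\varepsilon^{-8/3}\log(1/\varepsilon)\rceil$. Then $\W_2(\nu_n,\nu)=\mathcal O(\varepsilon)$ as $\varepsilon\to0$, with all other data fixed.
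\end{corollary}

The corresponding exponent in \cite[Corollary 7]{YZY} is $(15p+2)/(3p+6)$, which exceeds $8/3$ for $p>2$.

\section{Relation to \texorpdfstring{\cite{YZY} and \cite{SCK}}{earlier proofs}}\label{sec:comp}

\subsection{Comparison with \texorpdfstring{\cite{YZY}}{Yu, Zhang and Yu}}\label{sec:compYZY}

The proof in \cite{YZY} transports mass along rays from the origin. A ray carries different masses under $\nu^\lambda$ and $\nu$, so the excess has to pass through the origin. This calls for estimates on inverse radial distribution functions, a split into three radial regions, and three cases according to the value of $1/p+1/q$. It is also the source of the exponent $1/p+1/q$. Strassen's theorem spares us from choosing any route for the mass, and none of these steps is needed.

We obtain the $\W_2$ inequality of \cite[Theorem 6]{YZY} with its printed right side. Our other statements differ from the printed ones in four places.
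\begin{itemize}
\item \emph{The $\W_1$ display of Theorem 6.} It repeats the display for the overdamped scheme in \cite[Theorem 4]{YZY}. The inequality derived and used in \cite[Appendices B.3 and B.4]{YZY} has the kinetic form \eqref{eq:thm1}, and this is the one we prove.

\item \emph{Normalization of the penalty.} Replacing $(d_{\K},\lambda)$ by $(c^2d_{\K},c\lambda)$ leaves $U^\lambda$ unchanged and multiplies $C(p,q)\lambda$ by $c^{1-1/p-1/q}$. For $1/p+1/q>1$, the bound $C(p,q)\lambda$ therefore fails for large $c$. Our bound $C_0B\lambda$ is invariant, and implies the printed form when $B\ge1$. This covers the Euclidean value $c_1=1$ and the gauge value $c_1=R^{-2}$.

\item \emph{Nonconvex potentials in Proposition 1.} Here $\osc$ has to be read as $\omega$. Indeed, the proof in \cite{YZY} uses a single number for both $\inf_{\R^p}f$ and $\min_{\K}f$. No bound in terms of $\osc$ alone is possible. To see this, take $f=-k\varphi$, where $\varphi\ge0$ is a continuous bump supported far from $\K$. Then $\osc=0$, while for fixed $\lambda$ the surrogate concentrates on the support of $\varphi$ as $k\to\infty$.

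\item \emph{Dimension one in Proposition 1.} The factor $\sqrt q$ is necessary. Take $\K=[-1,1]$, $f=0$, the Euclidean penalty and $\lambda=1/(20q)$. Then $\W_q(\nu^\lambda,\nu)\ge(\int\dist(x,\K)^q\,\nu^\lambda(\rmd x))^{1/q}$, which has order $\lambda\sqrt q$, whereas $C(1,q)$ is bounded in $q$.
\end{itemize}

\subsection{Comparison with \texorpdfstring{\cite{SCK}}{Seo, Choi and Kim}}

The $\W_2$ estimate in \cite{SCK} is obtained by projecting the exterior mass onto $\partial\K$ and controlling its redistribution inside $\K$ in the norm of $\dot H^{-1}(\K)$, through a Benamou--Brenier argument. That work also treats interacting Gibbs measures, which we do not consider. Its Proposition 2.11 assumes a $C^2$ boundary and the Euclidean penalty, and leaves the constants unspecified. It therefore does not contain the theorem of \cite{YZY}. The proof below needs no Sobolev space, boundary measure or continuity equation. It only compares measures of sets, and so handles polytopes, general penalties and all $q$ at once.

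\section{Discussion}

Proposition~\ref{prop:main} does not refer to any algorithm. Through \eqref{eq:split}, it can equally be substituted into the bounds of \cite{YZY} for the three other Langevin schemes studied there. For convex $f$ and $D\sigma\le1$, it gives
\[
\W_2(\nu^\lambda,\nu)\le 29\,\frac Rr\,\big(p+\osc\big)\frac{\lambda}{\sqrt{c_1}}.
\]
Thus the factors in $C(p,2)$ that grow exponentially with $p$ and $\osc$ are not needed. We do not claim that the remaining dependence on $p$ and $R/r$ is optimal.

\appendix

\section{Proofs of Section~\ref{sec:bounds}}

We use three textbook facts about Borel probability measures on $\R^p$.
\begin{itemize}
\setlength\itemsep{0em}
\item \textbf{Log-concavity} \cite{Pre}. If $\pi$ has a log-concave density, then $\pi(sE+(1-s)F)\ge\pi(E)^s\pi(F)^{1-s}$ for all nonempty compact sets $E,F$ and all $s\in[0,1]$.
\item \textbf{Strassen's theorem} \cite[Theorem 11]{Str}. If $\pi(A)\le\pi'(A^\varepsilon)$ for all closed $A$, then there are $X\sim\pi$ and $Y\sim\pi'$ with $\|X-Y\|\le\varepsilon$ almost surely. By inner regularity, it is enough to test compact subsets $A$ of a Borel set of full $\pi$-measure.
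\item \textbf{Convexity of the transport cost} \cite[Theorem 4.8]{Vil}. For a measurable family $(\pi_s)_{s>0}$ and a probability density $w$, we have $\W_q^q\big(\int\pi_s\,w(s)\,\rmd s,\pi\big)\le\int\W_q^q(\pi_s,\pi)\,w(s)\,\rmd s$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:prop}

Part (a) uses the first lemma below, and part (b) uses the second. Both hold under Assumptions~\ref{asm:K} and~\ref{asm:f} and are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:convex}
Let $f$ be convex, and put $(H,J,\Lambda)=(1,D,3RD)$. For every $t\ge0$ and every compact $A\subset(1+t)\K$,
\begin{equation}\label{eq:key}
\mu\big((1+t)\K\big)\le He^{Jt}\mu(\K)
\qquad\text{and}\qquad
\nu(A^{\Lambda t})\ge\frac{\mu(A)}{\mu(A\cup\K)} .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:general}
For general $f$, the inequalities \eqref{eq:key} hold with $(H,J,\Lambda)=(e^\omega,\,p,\,6e^{2\omega}Rp)$.
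\end{lemma}

\noindent\textbf{Step 1. Slicing.} For $s>0$, let $L_s:=\{d_{\K}\le\lambda^2s^2\}$. By Assumptions~\ref{asm:K} and~\ref{asm:d},
\[
\K\subset L_s\subset\K+\sigma s\,\ball(r)\subset(1+\sigma s)\K .
\]
Since $e^{-d_{\K}(x)/(2\lambda^2)}=\int_0^\infty\mathbf 1_{L_s}(x)\,se^{-s^2/2}\,\rmd s$, Fubini's theorem gives
\[
\nu^\lambda=\int_0^\infty\nu_{L_s}\,w(s)\,\rmd s,
\qquad
w(s):=\frac{\mu(L_s)\,se^{-s^2/2}}{\int e^{-U^\lambda}}\le Hs\,e^{J\sigma s-s^2/2}.
\]
Here $w$ is a probability density. Its upper bound follows from \eqref{eq:key} and $\int e^{-U^\lambda}\ge\mu(\K)$.

\medskip
\noindent\textbf{Step 2. Coupling each slice.} If $A\subset L_s$ is compact, then $A\cup\K\subset L_s$, so \eqref{eq:key} gives
\[
\nu_{L_s}(A)\le\frac{\mu(A)}{\mu(A\cup\K)}\le\nu(A^{\Lambda\sigma s}).
\]
By Strassen's theorem, $\W_q(\nu_{L_s},\nu)\le\Lambda\sigma s$. Convexity of the transport cost now yields
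\begin{equation}\label{eq:mix}
\W_q(\nu^\lambda,\nu)\le\Lambda\sigma I_q,\qquad I_q:=\Big(\int_0^\infty s^qw(s)\,\rmd s\Big)^{1/q}.
\end{equation}

\medskip
\noindent\textbf{Step 3. A Gaussian moment.} For $s\ge4J\sigma$ we have $w(s)\le Hse^{-s^2/4}$. Hence
\[
I_q^q\le(4J\sigma)^q+H\int_0^\infty s^{q+1}e^{-s^2/4}\,\rmd s=(4J\sigma)^q+H\,2^{q+1}\,\Gamma(1+q/2).
\]
For $q\ge1$ we have $2^{q+1}\le4^q$ and $\Gamma(1+q/2)\le q^{q/2}$. As $H\ge1$, it follows that
\begin{equation}\label{eq:moment}
I_q\le4H^{1/q}(\sqrt q+J\sigma).
\end{equation}
Inserting \eqref{eq:moment} into \eqref{eq:mix}, with the two choices of $(H,J,\Lambda)$, proves (a) and (b). \qed

\subsection{Proof of Corollary~\ref{cor:form}}

This is only a comparison of constants. Put $y:=p\sigma\le1$ and $\rho:=\max(R,1)/\min(r,1)$. Since $\rho r\ge1$ and $p\beta\ge1$,
\begin{equation}\label{eq:B}
\big(B(u)\lambda\big)^\beta=\big(e^{4u}\rho^{2p+1}r\,y\big)^\beta\ge R\,(e^{4u}y)^\beta .
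\end{equation}

\noindent\textbf{(a)} Proposition~\ref{prop:main}(a) gives $\W_q(\nu^\lambda,\nu)\le b_\lambda$. We have $D\sigma\le(1+\Delta)y\le e^{\Delta}y$ and $1/2\le\beta\le1$. Therefore
\[
b_\lambda\le12(\sqrt2+1)\,Re^{2\Delta}y\le29R\,\big(e^{4\osc}y\big)^\beta,
\]
and \eqref{eq:B} gives the claim.

\medskip
\noindent\textbf{(b)} With $z:=e^{2\omega}y\sqrt q$, Proposition~\ref{prop:main}(b) gives $\W_q(\nu^\lambda,\nu)\le48Re^{\omega/q}z$. By \eqref{eq:B}, this settles the case $p=1$, where $\beta=1$.

Let $p\ge2$. A point of $L_s$ and a point of $\K$ are at most $R(2+\sigma s)$ apart. By \eqref{eq:moment} and $\sigma(\sqrt q+1)\le1$, we thus also have
\[
\W_q(\nu^\lambda,\nu)\le R(2+\sigma I_q)\le6Re^{\omega/q}.
\]
Consequently $\W_q(\nu^\lambda,\nu)\le48Re^{\omega/q}z^\zeta$ for every $\zeta\in[0,1]$. The choice $\zeta:=\min(1,2/p+1/q)$ satisfies
\[
0\le\zeta-\beta\le\frac1p,\qquad \beta-\frac\zeta2\le\frac1q,\qquad \frac1q+2\zeta\le4\beta .
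\]
Using $y\le p/q$, we obtain
\[
e^{\omega/q}z^\zeta\le(e^{4\omega}y)^\beta\,p^{\zeta-\beta}q^{\beta-\zeta/2}\le(e^{4\omega}y)^\beta\,p^{1/p}q^{1/q}\le e^{2/e}(e^{4\omega}y)^\beta .
\]
Since $48e^{2/e}<101$, the claim follows from \eqref{eq:B}. \qed

\subsection{Proof of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $x\in\K$, convexity gives $f((1+t)x)\ge f(x)+t(f(x)-f(0))\ge f(x)-t\Delta$. Put $V:=e^{Dt}$. By a change of variables,
\[
\mu\big((1+t)E\big)\le(1+t)^pe^{t\Delta}\mu(E)\le V\mu(E)\qquad\text{for all Borel }E\subset\K .
\]
The case $E=\K$ is the first inequality in \eqref{eq:key}.

For the second, we may assume that $\mu(A)>0$. Let $E:=\K\cap A^{Rt}$ and $a:=\nu(E)$. The set $E$ contains both $A/(1+t)$ and $A\cap\K$. Hence $\mu(A)\le Va\,\mu(\K)$ and $\mu(\K\setminus A)\ge(1-a)\mu(\K)$. In particular $a>0$, and Bernoulli's inequality gives
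\[
\frac{\mu(A\cup\K)}{\mu(A)}=1+\frac{\mu(\K\setminus A)}{\mu(A)}\ge1+\frac1V\Big(\frac1a-1\Big)\ge a^{-1/V}.
\]
Each point of $E':=\frac1VE+(1-\frac1V)\K$ lies within $2R(1-\frac1V)\le2RDt$ of $E$. As $D\ge1$, we have $E'\subset A^{3RDt}$. By log-concavity of $\nu$ and $\nu(\K)=1$,
\[
\nu(A^{3RDt})\ge\nu(E')\ge a^{1/V}\ge\frac{\mu(A)}{\mu(A\cup\K)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Add a constant to $f$ so that $\inf_{\R^p}f=0$. Then $e^{-f}\le1$ everywhere and $e^{-f}\ge e^{-\omega}$ on $\K$. Thus $\mu((1+t)\K)\le(1+t)^p|\K|\le e^{\omega+pt}\mu(\K)$, which is the first inequality.

For the second, we apply the uniform case $N:=\lceil e^{2\omega}\rceil$ times. Put
\[
\tau:=3Rpt,\qquad S:=A\setminus\K,\qquad G_j:=\K\cap A^{j\tau},\qquad G:=G_N .
\]
The compact set $A\cup G_j\subset(1+t)\K$ is the disjoint union of $S$ and $G_j$, and its $\tau$-neighborhood lies in $A^{(j+1)\tau}$. Lemma~\ref{lem:convex} for the zero potential therefore gives
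\[
\frac{|G_{j+1}|}{|\K|}\ge\frac{|G_j|+|S|}{|\K|+|S|},
\qquad\text{that is,}\qquad
|G_{j+1}|-|G_j|\ge|S|\,\frac{|\K\setminus G_{j+1}|}{|\K|}.
\]
Sum over $0\le j<N$, using $G_0=A\cap\K$ and $G_{j+1}\subset G$. This yields $|G\setminus A|\ge N|S|\,|\K\setminus G|/|\K|$, and so
\[
\mu(G\setminus A)\ge e^{-\omega}|G\setminus A|\ge|S|\,\frac{|\K\setminus G|}{e^{-\omega}|\K|}\ge\mu(S)\big(1-\nu(G)\big).
\]
It follows that
\[
\nu(G)\,\mu(A\cup\K)=\mu(A\cap\K)+\mu(G\setminus A)+\nu(G)\mu(S)\ge\mu(A\cap\K)+\mu(S)=\mu(A).
\]
Finally, $G\subset A^{\Lambda t}$ because $N\tau\le6e^{2\omega}Rpt$.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following unconstrained bound, which is \cite[Theorem 2]{YKD} for a start at the minimizer. Let $U$ be twice differentiable with $m\mathbf I_p\preccurlyeq\nabla^2U\preccurlyeq M^\lambda\mathbf I_p$, and let $\pi\propto e^{-U}$. Run the algorithm with $U$ in place of $U^\lambda$, from the minimizer of $U$, with $\gamma$, $h$ and $\bv_0$ as in Theorem~\ref{thm:main}. Then
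\begin{equation}\label{eq:YKD}
\W_2(\nu_n,\pi)\le1.6\,e^{-mnh}\,\W_2(\nu_0,\pi)+\mathcal E_h .
\end{equation}

This extends to $U=U^\lambda$, which need not be twice differentiable. Indeed, the convolution $U_\eta$ of $U^\lambda$ with $\mathcal N(0,\eta^2\mathbf I_p)$ is smooth and obeys the required Hessian bounds. Moreover,
\[
|U_\eta-U^\lambda|\le M^\lambda p\,\eta^2/2,\qquad \|\nabla U_\eta-\nabla U^\lambda\|\le M^\lambda\sqrt p\,\eta .
\]
As $\eta\to0$, the minimizers therefore converge, and the Gibbs measures converge in $\W_2$. When the same randomness is used for all $\eta$, the $n$-th iterates converge uniformly, by induction on $n$. So \eqref{eq:YKD} holds with $\pi=\nu^\lambda$.

Proposition~\ref{prop:main}(a) gives $\W_2(\nu^\lambda,\nu)\le b_\lambda$. By \eqref{eq:split} and \eqref{eq:YKD},
\[
\W_2(\nu_n,\nu)\le1.6\,e^{-mnh}\,\W_2(\nu_0,\nu^\lambda)+\mathcal E_h+b_\lambda .
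\]
The bound $\W_2(\nu_0,\nu^\lambda)\le\W_2(\nu_0,\nu)+b_\lambda$ now gives \eqref{eq:thm2}. For \eqref{eq:thm1}, strong convexity and integration by parts show that
\[
m\,\W_2^2(\nu_0,\nu^\lambda)=m\int\|x-\bt_0\|^2\,\nu^\lambda(\rmd x)\le\int\langle\nabla U^\lambda(x),x-\bt_0\rangle\,\nu^\lambda(\rmd x)=p .
\]
The inequalities \eqref{eq:thmC} are Corollary~\ref{cor:form}(a) with $q=2$ and $q=1$. The last assertion holds because $B\le B^{1+1/p}$ for $B\ge1$. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

With these choices, $\kappa=\Theta(\varepsilon^{-2})$ and $\gamma h=\Theta(\varepsilon^{2/3})$. The condition $\gamma h\le0.1\kappa^{-1/6}$ therefore holds for small $\varepsilon$. We have $e^{-mnh}\le\varepsilon$, $\mathcal E_h=\mathcal O(\varepsilon^2\cdot\varepsilon^{-1}+\varepsilon)$ and $b_\lambda=\mathcal O(\varepsilon)$. The claim follows from \eqref{eq:thm1}. \qed

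\end{document}
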